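\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\W{\mathcal{W}}
\def\1{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{\Large\bf Lower large deviations for the longest common substring\\
and an extremal property of success runs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M(n)$ be the length of the longest common substring of two independent
strings of $n$ i.i.d.\ letters, drawn from the same law, of entropy $H>0$, on a
finite alphabet. We prove that $\ln\P(M(n)<k)\sim-2n/k$ if $k\to\infty$ and
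$k\le(1-\epsilon)(\ln n)/H$. The constant $2$ does not depend on the law. For
$d$ equally likely letters we obtain the logarithmic asymptotics for all
$k\to\infty$ with $k=o(n)$. They are governed by a single function of
$t=(1-1/d)nkd^{-k}$, the same for every $d$. It agrees with the Poisson
prediction exactly when $t\le1$ and tends to $2$ as $t\to\infty$. The constant
comes from a sharp inequality: among all properties of a sliding window, being
a success run gives the best trade-off between the exponential rates at which
the property always holds and never holds.

\vspace*{2mm}
\noindent{\footnotesize{\em AMS 2020 subject classification.}
Primary 60F10, 60C05; secondary 60G70, 05C50.\\
{\em Keywords and phrases.} Large deviations, longest run, longest common
substring, Poisson approximation, phase transition, Laplace transform.}
\end{abstract}

\section{Introduction}
The Erd\H os--R\'enyi law \cite{ER} says that the longest success run $L(n)$ in
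$n$ Bernoulli trials with success probability $\theta$ grows like
$\log_{1/\theta}n$. The law entered molecular biology through the comparison of
sequences, where a success is an agreement between two letters and where one
sequence may be shifted along the other \cite{AW}. This paper is about the lower
large deviations of the longest run when shifts are allowed.

Let $\Sigma$ be an alphabet of $d\ge2$ letters, let $p$ be a strictly positive
probability on $\Sigma$, and let $X_1,X_2,\ldots,Y_1,Y_2,\ldots$ be independent
with law $p$. A {\em window} of a string is a stretch of consecutive letters,
of length $k$ unless we say otherwise. Let $M(n)$ be the largest $k$ for which
$X_1\cdots X_n$ and $Y_1\cdots Y_n$ have a window in common. Arratia and
Waterman \cite{AW} proved that
\[
\frac{M(n)}{\ln n}\to\frac{2}{-\ln\sum_a p(a)^2}\quad\text{a.s.}
\]
Poisson approximations near this value are given in \cite{AGW86,AGW90}, and
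strong laws for dependent letters in \cite{BLR,Sha}.

For $L(n)$, large deviations are well understood. Fu, Wang and Lou \cite{FWL}
studied the rate
\[
\gamma_k(\theta):=\lim_{n\to\infty}\P(L(n)<k)^{1/n}
\]
for fixed $k$. Konstantopoulos, Liu and Yang \cite{KLY} found the asymptotics of
the Laplace transform and two large deviation principles. Their main tool is the
estimate
$(1-\theta^k)^{n-k+1}\le\P(L(n)<k)\le(1-(1-\theta)\theta^k)^{n-k+1}$,
which shows that the Poisson heuristic has the right order throughout the lower
tail. With shifts and equally likely letters, the same heuristic predicts
\begin{equation}\label{poisson}
\ln\P(M(n)<k)\sim-(1-1/d)\,n^2d^{-k}.
\end{equation}
This must fail for small $k$, because the two strings can divide the words of
length $k$ between them. We determine the cost of the best division and the
point at which \eqref{poisson} breaks down.

Write $H=-\sum_ap(a)\ln p(a)$ and $\ell(n)=(\ln n)/H$.

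\begin{theorem}\label{T1}
Fix $p$ and $\epsilon\in(0,1)$, and let $k=k(n)\to\infty$.\\
(i) If $k\le(1-\epsilon)\ell(n)$, then
\[
\ln\P(M(n)<k)\sim-\frac{2n}{k}.
\]
(ii) If $k\ge(1+\epsilon)\ell(n)$ and $k^2=o(n)$, then $\ln\P(M(n)<k)=o(n/k)$.
\end{theorem}

For equally likely letters we can follow the passage from \eqref{poisson} to
Theorem \ref{T1}(i).

\begin{theorem}\label{T2}
There is a concave nondecreasing function $\Phi:[0,\infty)\to[0,2]$ with the
following property. For every fixed $d\ge2$, if $p$ is uniform, $k\to\infty$ and
$n/k\to\infty$, then
\[
\ln\P(M(n)<k)\sim-\frac nk\,\Phi(t_{n,k}),\qquad
t_{n,k}:=\Big(1-\frac1d\Big)\,n\,k\,d^{-k}.
\]
Moreover,
\[
\Phi(t)=t\quad(0\le t\le1),\qquad\quad
2-3t^{-1/3}\le\Phi(t)\le1+\ln t\quad(t\ge1).
\]
\end{theorem}

There are thus three regimes. The {\em Poisson regime} is
$\limsup t_{n,k}\le1$, and \eqref{poisson} holds there and nowhere else. When
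$t_{n,k}\to t\in(1,\infty)$, the exponent is a smaller constant multiple of the
Poisson prediction. In the {\em segregated regime} $t_{n,k}\to\infty$ it is
$-2n/k$. The transition takes place at $k=\log_dn+\log_d\log_dn+O(1)$, about
half the typical value of $M(n)$. The function $\Phi$ is the limit of the
variational problems \eqref{Phik}; we do not have a closed form for $t>1$.

Here is one way to pay only $2n/k$. Choose a family of short words, called
marks, of total probability $1/k$. Let the first string contain no mark, and let
the second contain a mark in every window. The second requirement is a lower
tail event for the longest run of unmarked positions, and each requirement has
probability $e^{-(1+o(1))n/k}$. No other division does better, because success
runs solve an extremal problem. For $A\subset\Sigma^k$ put
\[
\rho(A):=\lim_{n\to\infty}
\P(\text{all windows of }X_1\cdots X_n\text{ lie in }A)^{1/n}.
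\]

\begin{theorem}\label{T3}
For every $p$, every $k\ge1$ and every $A\subset\Sigma^k$,
\begin{equation}\label{extremal}
\rho(A^c)\le\gamma_k(\rho(A))\qquad\text{and}\qquad
\rho(A)+\rho(A^c)\le\frac{2k}{k+1}.
\end{equation}
The first inequality is an equality if $A=S^k$ with $S\subset\Sigma$, and so is
the second if also $p(S)=k/(k+1)$. Consequently, for fixed $k$,
\[
\lim_{n\to\infty}\P(M(n)<k)^{1/n}\le\Big(\frac k{k+1}\Big)^2,
\]
with equality if some set of letters has probability $1/(k+1)$.
\end{theorem}

For instance, two uniform strings on four letters share no word of length three
with probability $(9/16)^{n+o(n)}$.

Theorem \ref{T1} also gives a phase transition for the Laplace transform at
large negative arguments. It is a counterpart of the transition at positive
arguments found for $L(n)$ in \cite{KLY}.

\begin{corollary}\label{C1}
For every $p$ and every $\lambda>0$,
\[
\lim_{n\to\infty}\frac{\ell(n)}{n}\,
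\ln\E\exp\Big\{-\frac{\lambda n}{\ell(n)^2}\,M(n)\Big\}=
\begin{cases}-\lambda,&\lambda\le8,\\-\sqrt{8\lambda},&\lambda\ge8.\end{cases}
\]
\end{corollary}

\begin{remark}[Connections with extremal combinatorics]
Take $k=2$, $p$ uniform and $A$ symmetric. Then $d\rho(A)$ is the spectral
radius of a graph with loops, and the second inequality in \eqref{extremal} is
the bound $4d/3$ for a graph and its complement, conjectured by Nikiforov
\cite{Nik} and proved by Terpai \cite{Ter}. Agarwal et al.\ \cite{Aga} recently
gave a short proof of that case, in the course of which they obtain the first
inequality for such $A$. Like ours, their argument pairs two Perron vectors.
The ratio $k/(k+1)$ also appears in Zakharov's inequality \cite{Zak} for the
densities of two sets of words that cannot overlap. Our marks are the classical
non-overlapping codes of Gilbert \cite{Gil}.
\end{remark}

\begin{remark}[Connections with nonlinear large deviations]
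The case $t_{n,k}\to0$ of Theorem \ref{T2} follows from Suen's inequality and
the local lemma. We know of no earlier logarithmic asymptotics for
$\P(M(n)<k)$, with $k\to\infty$, beyond the reach of such tools. The range
$t_{n,k}\asymp1$ is analogous to the critical regime for random subsets of
hypergraphs, studied by Jenssen, Perkins, Potukuchi and Simkin
\cite{JPPS1,JPPS2} and by Kwan and Pham \cite{KP}, where the rate is also given
by a variational problem. Lemma \ref{upper} is a mean-field bound of this
general kind, which we prove directly. Conditioning on a few coordinates in an
entropy computation, as we do there, is a known device; see Kozma and Samotij
\cite{KS}.
\end{remark}

Theorem \ref{T3} is proved in Section \ref{S2} and Theorem \ref{T1} in Section
\ref{S3}. We construct $\Phi$ in Section \ref{S4} and prove Theorem \ref{T2} in
Section \ref{S5}. Section \ref{S6} contains the proof of Corollary \ref{C1}, and
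Section \ref{S7} lists open problems.

We write $x_{[i,i+j)}=x_i\cdots x_{i+j-1}$, and $P$ for the product of copies of
$p$ on any $\Sigma^j$. Densities, norms and inner products refer to $P$. A
function on $\Sigma^j$ is also regarded as a function of the first $j$ letters of
a longer word. The relative entropy of a probability density $f$ is
$D(f)=\ip{f}{\ln f}$.

\section{Transfer matrices and the extremality of runs}\label{S2}
A {\em weight} is a function $\omega:\Sigma^k\to[0,1]$; sets are identified with
their indicators. For $w,w'\in\Sigma^{k-1}$ let
$T_\omega(w,w')=\sum p(a)\omega(wa)$, the sum being over the letters $a$ such
that $wa$ ends with $w'$. The matrix $T:=T_1$ satisfies
\begin{equation}\label{rankone}
T^j(w,w')=P(w'),\qquad j\ge k-1.
\end{equation}
For $n\ge k$,
\[
\Pi_n(\omega):=\E\prod_{i=1}^{n-k+1}\omega(X_{[i,i+k)})
=\sum_{w,w'}P(w)\,T_\omega^{\,n-k+1}(w,w').
\]
Hence $\Pi_n(\omega)^{1/n}$ tends to the spectral radius $\rho(\omega)$ of
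$T_\omega$, in agreement with our earlier notation, and
\begin{equation}\label{Pilow}
\Pi_n(\omega)\ge p_*^k\,\rho(\omega)^n,\qquad p_*:=\min_ap(a).
\end{equation}

For $V:\Sigma^k\to[0,\infty)$ put $\alpha(V):=-k\ln\rho(e^{-V/k})$. If $V\le R$,
then $e^{-R}\Pi_n(e^{-V/k})$ is supermultiplicative in $n$, since fewer than $k$
windows cross a given cut. Therefore
\begin{equation}\label{Piup}
\Pi_n(e^{-V/k})\le e^{R}\,e^{-\alpha(V)n/k}.
\end{equation}

For a stationary law $\mu$ on $\Sigma^{\mathbb Z}$, let $f_\mu^{(j)}$ be the
density of $j$ consecutive letters, let $f_\mu=f_\mu^{(k)}$, and let
$h(\mu)=\lim_jD(f_\mu^{(j)})/j$. The increments of $D(f_\mu^{(j)})$ increase to
$h(\mu)$. With Pinsker's inequality this gives
\begin{equation}\label{pinsker}
D(f_\mu^{(j)})\le j\,h(\mu),\qquad
\|f_\mu^{(j)}-f_\mu^{(i)}\|_1\le\sqrt{2(j-i)h(\mu)}\quad(i\le j).
\end{equation}
The variational principle for pressure \cite[Theorem 9.10]{Wal} states that
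\begin{equation}\label{VP}
\alpha(V)=\inf_\nu\{k\,h(\nu)+\ip{V}{f_\nu}\},
\end{equation}
where $\nu$ ranges over stationary laws. In particular $\alpha(V)\le\|V\|_1$.

The next lemma is the source of the constant $2$.

\begin{lemma}\label{convex}
Let $A\subset\Sigma^k$ and $0\le\sigma<1$. Put $\omega=\1_A+\sigma\1_{A^c}$ and
$\omega'=\sigma\1_A+\1_{A^c}$. Then
\begin{equation}\label{zbound}
\frac{\rho(\omega)+\rho(\omega')}2\le1-\Big(k+\frac{1+\sigma}{1-\sigma}\Big)^{-1}.
\end{equation}
Consequently, for every $R>0$,
\begin{equation}\label{soft}
\alpha(R\1_A)+\alpha(R\1_{A^c})\ge2-\frac2k-\frac4R.
\end{equation}
\end{lemma}

\begin{proof}
Write $x=\rho(\omega)$, $y=\rho(\omega')$ and $z=(x+y)/2$. By the
Perron--Frobenius theorem there are a row vector $u$ and a column vector $v$,
both nonnegative and nonzero, with $uT_\omega=xu$ and $T_{\omega'}v=yv$. Let
$\beta_j=uT^jv\ge0$. From \eqref{rankone} and from
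$T_\omega+T_{\omega'}=(1+\sigma)T$ we get
\begin{equation}\label{ends}
\beta_{k-1}=\beta_k>0,\qquad(1+\sigma)\beta_1=(x+y)\beta_0.
\end{equation}
For $j\ge2$,
\begin{equation}\label{cj}
c_j:=\beta_j-(x+y)\beta_{j-1}+xy\,\beta_{j-2}
=u(T-T_\omega)\,T^{j-2}\,(T-T_{\omega'})v\ge0.
\end{equation}
We may assume $z>0$. Since $xy\le z^2$, \eqref{cj} shows that
$\tilde\beta_j:=z^{-j}\beta_j$ is a convex sequence. By \eqref{ends}, its first
increment is $\frac{1-\sigma}{1+\sigma}\tilde\beta_0$ and its $k$th increment is
$(1-z)\tilde\beta_k$. The $k$th is the largest of the first $k$ increments, so
\[
\tilde\beta_k\le\tilde\beta_0+k(1-z)\tilde\beta_k
\le\Big(\frac{1+\sigma}{1-\sigma}+k\Big)(1-z)\tilde\beta_k.
\]
This is \eqref{zbound}.

Now take $\sigma=e^{-R/k}$, so that $\frac{1+\sigma}{1-\sigma}\le1+2k/R$. The
left side of \eqref{soft} equals
\[
-k\ln(xy)\ge-2k\ln z\ge2k(1-z)\ge\frac{2}{1+1/k+2/R},
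\]
and \eqref{soft} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
The second inequality in \eqref{extremal} is \eqref{zbound} with $\sigma=0$. For
the first, note that $\gamma_k(1)=0$. For $\theta<1$, the renewal equation
obtained by conditioning on the first failure shows that $\gamma_k(\theta)$ is
the unique $y>0$ with
\begin{equation}\label{renewal}
(1-\theta)\sum_{i=0}^{k-1}\theta^iy^{-i-1}=1.
\end{equation}
Keep the notation of the last proof, with $\sigma=0$, and put $c_0=\beta_0$,
$c_1=0$. Solving the recursion \eqref{cj} gives
$\beta_j=\sum_{i=0}^jc_i\chi_{j-i}$, where $\chi_j=\sum_{i=0}^jx^iy^{j-i}$ and
$\chi_{-1}=0$. If $y>\gamma_k(x)$, then by \eqref{renewal}
\[
\chi_j-\chi_{j-1}=y^j\Big(1-(1-x)\sum_{i=0}^{j-1}x^iy^{-i-1}\Big)>0,
\qquad0\le j\le k.
\]
Then $0=\beta_k-\beta_{k-1}=\sum_{i=0}^kc_i(\chi_{k-i}-\chi_{k-i-1})$ forces
$c_0=\cdots=c_k=0$, which contradicts $\beta_k>0$. Thus $y\le\gamma_k(x)$.

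If $A=S^k$, then $\rho(A)=p(S)$ and $\rho(A^c)=\gamma_k(p(S))$ by definition. By
\eqref{renewal}, $k/(k+1)$ is a fixed point of $\gamma_k$. Finally, $M(n)<k$ if
and only if, for some $A$, all windows of the first string lie in $A$ and all
windows of the second lie in $A^c$. So
$\P(M(n)<k)^{1/n}\to\max_A\rho(A)\rho(A^c)$, and the last assertion follows.
\end{proof}

We shall need to compare spectral radii uniformly in $k$. Let
$Z_s(\omega):=\operatorname{tr}T_\omega^{sk}$. This is the expected product of
$\omega$ over the $sk$ windows of a circular word of $sk$ i.i.d.\ letters.

\begin{lemma}\label{trace}
For each $\epsilon>0$ there is an integer $s_0$, depending only on $\epsilon$,
with the following property. Let $\omega,\omega'$ be weights on words of length
$k$, possibly for different alphabets and letter laws. If
$Z_s(\omega)\ge Z_s(\omega')-1/s_0$ for $3\le s\le s_0$, then
$\rho(\omega)^k\ge\rho(\omega')^k-\epsilon$.
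\end{lemma}

\begin{proof}
By \eqref{rankone}, $T_\omega^k$ is similar to a matrix whose entries
$P(w)^{1/2}T_\omega^k(w,w')P(w')^{-1/2}$ lie in $[0,\sqrt{P(w)P(w')}]$. Their
squares sum to at most $1$. By Schur's inequality the eigenvalues
$z_1,z_2,\ldots$ of $T_\omega^k$, ordered by decreasing modulus and padded with
zeros, satisfy $|z_j|\le j^{-1/2}$. Also $|z_1|=\rho(\omega)^k$ and
$Z_s(\omega)=\sum_jz_j^s$.

Suppose that there are counterexamples with $s_0\to\infty$. Pass to a
subsequence along which every eigenvalue converges, and call the limits $z_j$
for $\omega$ and $z_j'$ for $\omega'$. Then $|z_1|\le|z_1'|-\epsilon$ and, by
dominated convergence, $\sum_jz_j^s\ge\sum_j(z_j')^s\ge0$ for all $s\ge3$. The
power series
\[
\sum_{s\ge3}\zeta^s\sum_jz_j^s=\sum_j\frac{(z_j\zeta)^3}{1-z_j\zeta}
\]
extends to a meromorphic function with poles exactly at the points $1/z_j$,
$z_j\ne0$. Its radius of convergence is therefore $1/|z_1|$. The same holds for
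the $z_j'$, and comparison of coefficients gives $|z_1|\ge|z_1'|$, a
contradiction.
\end{proof}

For $V,V'\ge0$ we have $|Z_s(e^{-V/k})-Z_s(e^{-V'/k})|\le s\|V-V'\|_1$. Hence,
given $C$ and $\epsilon$, there is $\delta>0$, independent of $k$, $\Sigma$ and
$p$, such that
\begin{equation}\label{cont}
\|V\|_1\le C,\quad\|V-V'\|_1\le\delta
\quad\Longrightarrow\quad|\alpha(V)-\alpha(V')|\le\epsilon.
\end{equation}

\section{The segregated regime}\label{S3}
We first construct the marks. Let $r=\lceil\sqrt k\,\rceil$.

\begin{lemma}\label{marks}
Fix $p$, a number $c>0$ and an integer $d'\ge1$. For large $k$ there is
$\W\subset\Sigma^r$ such that $kP(\W)\to c$, $d'$ divides $|\W|$, and no nonempty
proper suffix of a word in $\W$ is a prefix of a word in $\W$.
\end{lemma}

\begin{proof}
Fix letters $a\ne a'$, and let $q=O(\ln k)$ be the least integer with
$p(a)^q\le1/(2r)$. Consider the words $a^q\,a'\,w\,a'$ of length $r$ in which $w$
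does not contain $a^q$. They have the required property of prefixes and
suffixes, because they end in $a'$ and contain $a^q$ only at the start. Their
total probability is at least $p(a)^qp(a')^2/2\ge p(a)p(a')^2/(4r)\gg1/k$, and
each has probability $o(1/k)$. A suitable subfamily will do.
\end{proof}

A {\em mark} in a string is an occurrence of a word of $\W$. Marks never overlap.
Replacing one mark by another word of $\W$ does not change the set of positions
of the marks.

\begin{lemma}\label{strategy}
For fixed $p$, if $k\to\infty$ and $k^2=o(n)$, then
$\ln\P(M(n)<k)\ge-(2+o(1))\,n/k$.
\end{lemma}

\begin{proof}
Take $\W$ with $c=1$, and let $A$ be the set of words of length $k$ that contain
no mark. In a circular word of $sk$ i.i.d.\ letters, $j$ given positions all
start marks with probability $P(\W)^j$ if their mutual distances are at least
$r$, and with probability $0$ otherwise. By the method of factorial moments,
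the starting positions, divided by $k$, converge in law to a unit rate Poisson
process on a circle of length $s$. Since $r=o(k)$, it follows that $Z_s(A)$ tends
to $e^{-s}$, and that $Z_s(A^c)$ tends to the probability that every arc of
length $1$ contains a Poisson point.

The same limits hold for the alphabet $\{0,1\}$ with $p(0)=1/(k+1)$ and
$A=\{1\}^k$. In that model $\rho(A)=\rho(A^c)=k/(k+1)$, by Theorem \ref{T3}.
Lemma \ref{trace} now shows that $\rho(A)^k\to1/e$ and $\rho(A^c)^k\to1/e$ in the
original model too. By \eqref{Pilow},
$\P(M(n)<k)\ge p_*^{2k}\rho(A)^n\rho(A^c)^n$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
(i) In view of Lemma \ref{strategy}, only the upper bound remains. Let
$\mathcal T=\{w\in\Sigma^k:P(w)\ge e^{-(1+\epsilon)Hk}\}$. Then
$|\mathcal T|\le n^{1-\epsilon^2}=o(n/k)$, and $P(\mathcal T)\to1$ by the law of
large numbers. If $M(n)<k$, there is $A\subset\mathcal T$ such that the first
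string has no window in $\mathcal T\setminus A$ and the second has none in $A$.
For fixed $R$, \eqref{Piup} gives
\[
\P(M(n)<k)\le e^{2R}\sum_{A\subset\mathcal T}
\exp\Big\{-\frac nk\big[\alpha(R\1_{\mathcal T\setminus A})+\alpha(R\1_A)\big]\Big\}.
\]
By \eqref{cont}, $\alpha(R\1_{\mathcal T\setminus A})=\alpha(R\1_{A^c})+o(1)$
uniformly in $A$. By \eqref{soft}, the bracket is at least $2-4/R-o(1)$. The sum
has $e^{o(n/k)}$ terms, and $R$ is arbitrary.

(ii) Choose $H'$ with $H/(1+\epsilon)<H'<H$. By Chernoff's bound, the words with
$P(w)>e^{-H'k}$ have total probability exponentially small in $k$. The quantity
$ne^{-H'k}$ is also exponentially small. So, whatever the first string is, the
set $A$ of its windows has $kP(A)\to0$, uniformly. Then
$Z_s(A^c)\ge1-skP(A)\to1$. Lemma \ref{trace} with $\omega'=1$ gives
$\rho(A^c)^k\to1$, uniformly. Apply \eqref{Pilow} to the second string.
\end{proof}

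\section{The rate function}\label{S4}
In this section and the next, $p$ is uniform. For $t\ge0$ define
\begin{equation}\label{Phik}
\Phi_{d,k}(t):=\inf_{\mu,\nu}\big\{k\,h(\mu)+k\,h(\nu)+t\ip{f_\mu}{f_\nu}\big\}
=\inf_\mu\big\{k\,h(\mu)+\alpha(tf_\mu)\big\}.
\end{equation}
Here $\mu$ and $\nu$ are stationary laws on $\Sigma^{\mathbb Z}$, and the second
equality is \eqref{VP}. The function $\Phi_{d,k}$ is concave and nondecreasing,
and $\Phi_{d,k}(t)\le t$.

We will work with blocks of length $b>k$ in place of stationary laws. For a
density $F$ on $\Sigma^b$ and $j\le k+1$, let $S_jF$ be the average, over
$1\le i\le b-k$, of the density of $x_{[i,i+j)}$ when $x$ has density $F$. The
next lemma allows us to pass to blocks and to ignore errors that are small in
$L^1$.

\begin{lemma}\label{robust}
Given $t,\epsilon>0$ there is $\delta\in(0,1/2)$, independent of $d$ and $k$,
with the following property. Let $b\ge k/\delta$, let $F,G$ be densities on
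$\Sigma^b$, and let $f,g\ge0$ on $\Sigma^k$ satisfy $\|f-S_kF\|_1\le\delta$ and
$\|g-S_kG\|_1\le\delta$. Then
\[
\frac kb\big(D(F)+D(G)\big)+t\ip fg\ge\Phi_{d,k}(t)-\epsilon.
\]
\end{lemma}

\begin{proof}
Concatenate independent blocks of density $F$ and shift the result by a uniform
element of $\{1,\ldots,b\}$. This gives a stationary $\mu$ with $h(\mu)=D(F)/b$
and $f_\mu\ge(1-k/b)S_kF$. Hence $\|f-f_\mu\|_1\le3\delta$. Obtain $\nu$ from $G$
in the same way.

We may assume $kh(\mu)\le t$, as otherwise there is nothing to prove. Then
$D(f_\mu)\le t$, so for $R>1$,
\[
\|f\wedge R-f_\mu\|_1\le3\delta+\frac{t+1}{\ln R}.
\]
By \eqref{VP},
\[
kh(\nu)+t\ip fg\ge kh(\nu)+t\ip{f\wedge R}{f_\nu}-3tR\delta
\ge\alpha\big(t(f\wedge R)\big)-3tR\delta.
\]
Choose $R$ large and then $\delta$ small. By \eqref{cont}, the right side is at
least $\alpha(tf_\mu)-\epsilon$. Now add $kh(\mu)$.
\end{proof}

\begin{proposition}\label{exists}
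The limit $\Phi(t):=\lim_{k\to\infty}\Phi_{d,k}(t)$ exists and does not depend
on $d$.
\end{proposition}

\begin{proof}
It suffices to show, for $t>0$ and all $d,d'\ge2$, that
\begin{equation}\label{compare}
\limsup_{k\to\infty}\Phi_{d,k}(t)\le\liminf_{m\to\infty}\Phi_{d',m}(t).
\end{equation}
We let marks play the role of the letters of the second alphabet. Fix
$\epsilon\in(0,1)$, take $\delta$ from Lemma \ref{robust}, and let
$b=\lceil k/\delta\rceil$. Fix a large $m$, and stationary laws $\mu,\nu$ on $d'$
letters that attain $\Phi_{d',m}(t)$ to within $\epsilon$. Then
$h(\mu),h(\nu)\le(t+1)/m$. Take $\W$ from Lemma \ref{marks} with $c=m+m^{2/3}$.
Split it into $d'$ classes of equal size, labelled by the $d'$ letters.

For a word $x$ over $\Sigma$, let $J(x)$ be its number of marks and $\zeta(x)$
the sequence of their labels. Under $P$, given the positions of the marks and
the letters outside them, the marks are independent and uniform on $\W$. Hence
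$x\mapsto f_\mu^{(J(x))}(\zeta(x))$ is a density on words of any given length.
It is the density of the word obtained from a uniform word by redrawing its
marks, with labels distributed according to $\mu$. Call this density $F$ on
$\Sigma^b$ and $\hat f$ on $\Sigma^k$. By \eqref{pinsker},
$D(F)\le bP(\W)h(\mu)$.

Since $\mu$ is stationary, redrawing the marks of a block has the same effect on
a given window as redrawing the marks of that window alone, unless a mark
crosses one of its ends. Therefore $\|S_kF-\hat f\|_1\le4rP(\W)\to0$.

For $w\in\Sigma^k$, let $f(w)$ be the value of $f_\mu^{(m)}$ at the first $m$
labels of $w$ if $J(w)\ge m$, and let $f(w)=0$ otherwise. Write $J$ for the
number of marks in a uniform word of length $k$. By \eqref{pinsker},
\[
\|\hat f-f\|_1\le\P(J<m)+\sqrt{2h(\mu)\,\E(J-m)^+}.
\]
We have $\E J\to m+m^{2/3}$ as $k\to\infty$. Also $\operatorname{Var}J\le\E J$,
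because occurrences at different positions are either independent or
incompatible. So, by Chebyshev's inequality, the upper limit of the right side
is $O(m^{-1/6})$, with a constant depending only on $t$. It is less than $\delta$
when $m$ is large.

Define $G$ and $g$ from $\nu$ in the same way. Then
$\ip fg=\P(J\ge m)\ip{f_\mu^{(m)}}{f_\nu^{(m)}}$, and Lemma \ref{robust} yields
\[
\limsup_{k\to\infty}\Phi_{d,k}(t)\le(1+m^{-1/3})\big(\Phi_{d',m}(t)+\epsilon\big)+\epsilon.
\]
Letting $m\to\infty$ and then $\epsilon\downarrow0$ proves \eqref{compare}.
\end{proof}

\begin{proposition}\label{shape}
The function $\Phi$ is concave and nondecreasing. It satisfies $\Phi(t)=t$ for
$t\le1$, and $2-3t^{-1/3}\le\Phi(t)\le1+\ln t$ for $t\ge1$.
\end{proposition}

\begin{proof}
Concavity, monotonicity and $\Phi(t)\le t$ pass to the limit. We claim that
\begin{equation}\label{pointwise}
x\ln x+y\ln y+xy-2x-2y+3\ge0,\qquad x,y\ge0.
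\end{equation}
The minimum over $y$ is attained at $y=e^{1-x}$ and equals
$\psi(x)=x\ln x-2x+3-e^{1-x}$. Now $\psi(1)=\psi'(1)=0$ and
$\psi''(x)=1/x-e^{1-x}\ge0$, which proves \eqref{pointwise}. Integration gives
$D(f)+D(g)+\ip fg\ge1$ for any two densities. By \eqref{pinsker},
$\Phi(1)\ge1$. Since $\Phi(0)=0$, concavity gives $\Phi(t)=t$ on $[0,1]$.

For the upper bound take $d=2$, and let $\mu,\nu$ be i.i.d.\ with letter
probabilities $(1\pm\eta)/2$ and $(1\mp\eta)/2$, where $\eta^2=(\ln t)/k$. Then
$kh(\mu)+kh(\nu)\to\ln t$ and $\ip{f_\mu}{f_\nu}=(1-\eta^2)^k\to1/t$.

For the lower bound, given $\mu$ and $\nu$, let $A=\{f_\mu>f_\nu\}$ and
\[
\kappa=\|f_\mu\wedge f_\nu\|_1=\ip{\1_{A^c}}{f_\mu}+\ip{\1_A}{f_\nu}.
\]
Then $t\ip{f_\mu}{f_\nu}\ge t\kappa^2\ge R\kappa-R^2/(4t)$. By \eqref{VP} and
\eqref{soft},
\[
kh(\mu)+kh(\nu)+t\ip{f_\mu}{f_\nu}
\ge\alpha(R\1_{A^c})+\alpha(R\1_A)-\frac{R^2}{4t}
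\ge2-\frac2k-\frac4R-\frac{R^2}{4t}.
\]
Take $R=2t^{1/3}$ and let $k\to\infty$.
\end{proof}

\section{Large deviations for equally likely letters}\label{S5}
Two strings $x,y$ have a {\em terminal match} at $(i,j)$ if
$x_{[i,i+k)}=y_{[j,j+k)}$ and the match cannot be extended to the right, either
because $x_{i+k}\ne y_{j+k}$ or because one string ends. Two strings share a
window if and only if they have a terminal match.

\begin{lemma}\label{pairs}
Two independent uniform strings have terminal matches at two given distinct
pairs $(i,j)$ and $(i',j')$ with probability at most $d^{-2k}$.
\end{lemma}

\begin{proof}
Regard the $2k$ required equalities as edges between positions of the two
strings. It is enough to see that they form a forest. If $i-j=i'-j'$, the two
terminal matches cannot overlap, so the edges are disjoint. If $i-j\ne i'-j'$, a
cycle would alternate between the two matches. Every two steps would move the
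position in the first string by the same nonzero amount, so the cycle could not
close.
\end{proof}

Say that two blocks {\em conflict} if they share a window. Let $c(F,G)$ be the
probability that independent blocks with densities $F$ and $G$ conflict. The
next lemma shows that this probability is controlled by words somewhat shorter
than $k$.

\begin{lemma}\label{conflict}
Fix an integer $B\ge2$. Let $b=Bk$, $m=k-\lceil\sqrt k\,\rceil$ and
$\kappa=(1-1/d)(b-k)^2d^{-k}$. There are numbers $\eta_k\to0$ such that, for all
densities $F,G$ on $\Sigma^b$,
\begin{gather}
\|S_jF-S_mF\|_2\le\eta_k\|F\|_2,\qquad j=k,\ k+1,\label{shorter}\\
c(F,G)\ge\kappa\big(\ip{S_mF}{S_mG}-\eta_k\|F\|_\infty\|G\|_\infty\big).\label{cFG}
\end{gather}
\end{lemma}

\begin{proof}
Let $F_I$ be the conditional expectation of $F$, under $P$, given the letters in
the positions $I$. This is the density of those letters. The function
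$F_{[i,i+j)}-F_{[i,i+m)}$ is obtained from $F_{[1,i+j)}-F_{[1,i+m)}$ by averaging
out the first $i-1$ letters. The latter function is a sum of $j-m$ consecutive
martingale differences, and each difference is used by at most $j-m$ values of
$i$. Therefore
\[
\|S_jF-S_mF\|_2^2\le\frac1{b-k}\sum_{i=1}^{b-k}\|F_{[i,i+j)}-F_{[i,i+m)}\|_2^2
\le\frac{j-m}{b-k}\,\|F\|_2^2,
\]
which proves \eqref{shorter}.

Let $K$ count the terminal matches $(i,j)$ with $i,j\le b-k$ between independent
blocks of densities $F$ and $G$. Then $c(F,G)\ge\E K-\E K(K-1)$, and
\[
\E K=(b-k)^2\big(d^{-k}\ip{S_kF}{S_kG}-d^{-k-1}\ip{S_{k+1}F}{S_{k+1}G}\big).
\]
By Lemma \ref{pairs}, $\E K(K-1)\le b^4d^{-2k}\|F\|_\infty\|G\|_\infty$, and
$b^4d^{-2k}=o(\kappa)$. Now \eqref{cFG} follows from \eqref{shorter}, after
enlarging $\eta_k$.
\end{proof}

\begin{lemma}\label{upper}
If $k\to\infty$ and $t_{n,k}\to t\in(0,\infty)$, then
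$\limsup\frac kn\ln\P(M(n)<k)\le-\Phi(t)$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$, take $\delta$ from Lemma \ref{robust}, and fix an integer
$B\ge1/\delta$. Use the notation of Lemma \ref{conflict}. Cut from the two
strings $N=\lfloor n/b\rfloor$ consecutive blocks each, denoted by
$x^1,\ldots,x^N$ and $y^1,\ldots,y^N$. Let $\mathcal E$ be the event that no $x^i$
conflicts with any $y^j$. It contains $\{M(n)<k\}$, so Lemma \ref{strategy} gives
$\P(\mathcal E)\ge e^{-3BN}$ for large $k$.

All expectations in this proof are under $\Q=\P(\,\cdot\mid\mathcal E)$. This law
is invariant under permutations of the $x^i$ and under permutations of the
$y^j$. Let $\mathcal F_i=\sigma(x^1,y^1,\ldots,x^i,y^i)$. For $0\le i<N$, let
$F_i$ and $G_i$ be the conditional densities of $x^N$ and $y^N$ given
$\mathcal F_i$. They are martingales in $i$. By symmetry they are also the
conditional densities of $x^j$ and $y^j$ for every $j>i$. Put
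$e_i=\E[D(F_i)+D(G_i)]$. The relative entropy of $\Q$ with respect to $\P$ is
$-\ln\P(\mathcal E)$. The chain rule and superadditivity of relative entropy
with respect to a product measure give
\begin{equation}\label{chain}
-\ln\P(\mathcal E)\ge\sum_{i=0}^{N-1}e_i.
\end{equation}

{\em Step 1: growth of $e_i$.} Let $i\le N-2$. By the martingale property,
$\E D(F_{i+1})-\E D(F_i)$ is the expected relative entropy of $F_{i+1}$ with
respect to $F_i$. The density $F_{i+1}$ vanishes on the blocks that conflict with
$y^{i+1}$. If these blocks have mass $\pi$ under $F_i$, that relative entropy is
at least $-\ln(1-\pi)\ge\pi$. Moreover, $\E[\pi\mid\mathcal F_i]=c(F_i,G_i)$. The
same applies to $G_i$, so
\begin{equation}\label{growth}
e_{i+1}-e_i\ge2\,\E\,c(F_i,G_i).
\end{equation}

{\em Step 2: the densities are bounded.} Let $\mathcal C$ be the set of blocks
that conflict with none of $y^1,\ldots,y^N$. Given the $y^j$, the $x^i$ are
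independent and uniform on $\mathcal C$. Hence
$\|F_i\|_\infty\le\E[1/P(\mathcal C)\mid\mathcal F_i]$. Also
$\E\,P(\mathcal C)^{-N}\le1/\P(\mathcal E)\le e^{3BN}$. By Jensen's inequality,
\begin{equation}\label{bounded}
\E\|F_i\|_\infty^2\le e^{6B},\qquad\text{and likewise}\qquad
\E\|G_i\|_\infty^2\le e^{6B}.
\end{equation}

{\em Step 3: a few blocks determine $S_mF_i$.} Since $N\asymp d^k/k^2$, we can
choose integers $i_0$ with $d^m\ll i_0\ll N$. For a block $x$, let $\xi(x)$ be
the density on $\Sigma^m$ of the empirical law of the words $x_{[i,i+m)}$,
$1\le i\le b-k$. Then $\|\xi(x)\|_2^2\le d^m$. Let $U$ and $U'$ be the averages of
$\xi(x^j)$ over the last $i_0$ and the first $i_0$ indices $j$, respectively.

The differences $\xi(x^j)-\xi(x^{N+1-j})$, $j\le i_0$, are orthogonal in mean,
because exchanging $x^j$ and $x^{N+1-j}$ changes the sign of one difference and
leaves the others unchanged. Hence $\E\|U-U'\|_2^2\le4d^m/i_0$. For
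$i_0\le i\le N-i_0$ we have $S_mF_i=\E[U\mid\mathcal F_i]$, while $U'$ is
$\mathcal F_i$-measurable. Therefore
\[
\E\|S_mF_i-U'\|_2^2\le4d^m/i_0\to0.
\]
It follows that $\E\|S_mF_i-S_mF_{i_0}\|_2^2\to0$ uniformly in this range of $i$,
and the same is true for $G_i$. Together with \eqref{bounded}, Lemma
\ref{conflict} and the Cauchy--Schwarz inequality, this gives, uniformly,
\begin{equation}\label{constant}
\E\,c(F_i,G_i)\ge\kappa\,(Q-o(1)),\qquad Q:=\E\ip{S_kF_{i_0}}{S_kG_{i_0}}.
\end{equation}

{\em Step 4: summation.} By \eqref{growth} and \eqref{constant},
$e_i\ge e_{i_0}+2(i-i_0)\kappa(Q-o(1))$ for $i_0\le i\le N-i_0$. With
$N'=N-2i_0$, \eqref{chain} now yields
\[
-\ln\P(\mathcal E)\ge N'e_{i_0}+N'(N'+1)\,\kappa\,(Q-o(1)).
\]
Here $kN'/n\to1/B$ and $N'\kappa\to t(B-1)^2/B$. Consequently,
\[
-\frac kn\ln\P(\mathcal E)\ge\big((1-1/B)^2-o(1)\big)\,
\E\Big[\frac kb\big(D(F_{i_0})+D(G_{i_0})\big)
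+t\ip{S_kF_{i_0}}{S_kG_{i_0}}\Big]-o(1).
\]
By Lemma \ref{robust}, the random variable in brackets is at least
$\Phi_{d,k}(t)-\epsilon$. Let $k\to\infty$, then $B\to\infty$, and then
$\epsilon\downarrow0$.
\end{proof}

\begin{lemma}\label{lower}
If $k\to\infty$ and $t_{n,k}\to t\in(0,\infty)$, then
$\liminf\frac kn\ln\P(M(n)<k)\ge-\Phi(t)$.
\end{lemma}

\begin{proof}
For each $k$ choose $\mu$ so that $kh(\mu)+\alpha(tf_\mu)\to\Phi(t)$. In
particular, $h(\mu)=O(1/k)$. This time put $b=k^2$ and $N=\lceil n/b\rceil$. Under
$\Q$, let $X_1\cdots X_{Nb}$ consist of $N$ independent blocks with density
$f_\mu^{(b)}$. The relative entropy of $\Q$ with respect to the original law of
this string is at most $Nb\,h(\mu)$. Let $A$ be the random set of words of length
$k$ that do not occur in the string. We claim that, for each fixed $s\ge3$,
\begin{equation}\label{claim}
Z_s(A)\ge Z_s(e^{-tf_\mu/k})-o(1)\quad\text{with $\Q$-probability tending to }1.
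\end{equation}

Changing one block adds or removes $O(k^2)$ words of $A$, and so changes
$Z_s(A)$ by $O(k^3d^{-k})$. By the Efron--Stein inequality, the variance of
$Z_s(A)$ is $O(Nk^6d^{-2k})=o(1)$. It remains to bound the mean, which is the
probability that an independent uniform circular word $y$ of length $sk$ shares
no window with the string.

Call a window of the string {\em inner} if it starts at one of the first $b-k$
positions of a block. There are at most $Nk$ other windows, and $y$ contains one
of them with probability at most $Nk\cdot sk\,d^{-k}=o(1)$. Outside this event,
any common window can be moved to the right until it becomes a terminal match
at an inner window. Given $y$, let $c(y)$ be the probability that a given block
has such a match. Then
\[
c(y)\le(b-k)\,d^{-k}\sum_{j=1}^{sk}
\Big(f_\mu^{(k)}(y_{[j,j+k)})-\frac1d\,f_\mu^{(k+1)}(y_{[j,j+k+1)})\Big).
\]
We have $N(b-k)(1-1/d)d^{-k}\sim t/k$, and
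$\|f_\mu^{(k+1)}-f_\mu^{(k)}\|_1\to0$ by \eqref{pinsker}. Thus
\[
Nc(y)\le\frac tk\sum_{j=1}^{sk}f_\mu(y_{[j,j+k)})+\Delta(y),
\qquad\E|\Delta(y)|\to0.
\]
Since $(1-c)^N\ge e^{-Nc}-1/N$ for $0\le c\le1$, we obtain
\[
\E_\Q Z_s(A)\ge\E(1-c(y))^N-o(1)\ge Z_s(e^{-tf_\mu/k})-o(1).
\]
This proves \eqref{claim}.

Fix $\epsilon>0$. By \eqref{claim}, Lemma \ref{trace} and the bound
$\alpha(tf_\mu)\le t$, the event
$\mathcal G=\{\rho(A)^k\ge e^{-\alpha(tf_\mu)-\epsilon}\}$ has
$\Q(\mathcal G)\to1$. The entropy inequality for a change of measure gives
\[
\ln\P(\mathcal G)\ge-\frac{Nb\,h(\mu)+\ln2}{\Q(\mathcal G)}
=-\frac nk\,\big(kh(\mu)+o(1)\big).
\]
On $\mathcal G$, by \eqref{Pilow}, all windows of the second string lie in $A$
with conditional probability at least
$d^{-k}\exp\{-(\alpha(tf_\mu)+\epsilon)n/k\}$. Multiply the two bounds and let
$\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
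Passing to subsequences, we may assume that $t_{n,k}\to t\in[0,\infty]$.

{\em Case 1: $0<t<\infty$.} The asymptotics follow from Lemmas \ref{upper} and
\ref{lower}, since $\Phi$ is continuous and positive on $(0,\infty)$. Comparison
with Lemma \ref{strategy} shows that $\Phi\le2$. The remaining properties of
$\Phi$ are in Proposition \ref{shape}. In particular, $\Phi(t)\to2$ as
$t\to\infty$.

{\em Case 2: $t=\infty$.} Lemma \ref{strategy} gives the lower bound on the
probability. For the upper bound, fix $\tau\in(0,\infty)$ and choose $n'$ with
$t_{n',k}\to\tau$, so that $n/n'\to\infty$. Cutting both strings into pieces of
length $n'$ gives
\[
\P(M(n)<k)\le\P(M(n')<k)^{\lfloor n/n'\rfloor}.
\]
By Lemma \ref{upper}, $\limsup\frac kn\ln\P(M(n)<k)\le-\Phi(\tau)$. Let
$\tau\to\infty$.

{\em Case 3: $t=0$.} Let $E_{ij}$ be the event of a terminal match at $(i,j)$.
Since $n/k\to\infty$,
\[
\Lambda:=\sum_{i,j}\P(E_{ij})\sim(1-1/d)\,n^2d^{-k}=\frac nk\,t_{n,k}.
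\]
Join $(i,j)$ and $(i',j')$ if $|i-i'|\le k$ or $|j-j'|\le k$. This is a dependency
graph of degree at most $6kn$. The probabilities of the neighbours of any event
sum to at most $\delta:=6kn\,d^{-k}\to0$. By Lemma \ref{pairs}, the sum $\Delta$
of $\P(E_{ij}\cap E_{i'j'})$ over the edges is $O(\delta\Lambda)$. Janson's form
of Suen's inequality \cite[Theorem 2]{Jan} states that
\[
\P(\text{no }E_{ij}\text{ occurs})\le\exp\{-\Lambda+\Delta e^{2\delta}\},
\]
and the right side is $e^{-(1+o(1))\Lambda}$.

In the other direction, when $\delta\le1/4$ the numbers
$x_{ij}=(1+4\delta)\P(E_{ij})$ satisfy $\P(E_{ij})\le x_{ij}\prod(1-x_{i'j'})$,
the product being over the neighbours of $(i,j)$. The Lov\'asz local lemma
\cite[Lemma 5.1.1]{AS} then bounds the same probability from below by
$\prod_{i,j}(1-x_{ij})=e^{-(1+o(1))\Lambda}$.
\end{proof}

\section{Exponential functionals}\label{S6}
\begin{proof}[Proof of Corollary \ref{C1}]
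Here $p$ is again arbitrary. Put $I(x)=2/x$ for $0<x<1$ and $I(x)=0$ for $x>1$.
By Theorem \ref{T1},
\[
\frac{\ell(n)}n\ln\P\big(M(n)<x\,\ell(n)\big)\to-I(x),\qquad x>0,\ x\ne1.
\]
Let $I_\lambda=\inf_{x\ne1}\{\lambda x+I(x)\}$. Restricting the expectation to the
event $\{M(n)<x\ell(n)\}$ shows that the lower limit in the corollary is at least
$-I_\lambda$. For the upper limit, split the expectation according to whether
$M(n)/\ell(n)$ lies in $[(j-1)/m,\,j/m)$ for some $1\le j<m$, or in
$[1-1/m,\infty)$. Each part contributes an exponent of at most
$-I_\lambda+\lambda/m$, and $m$ is arbitrary.

Finally, the infimum over $x>1$ is $\lambda$. The infimum over $x<1$ is
$\sqrt{8\lambda}$ if $\lambda>2$, and exceeds $\lambda$ otherwise. Hence
$I_\lambda=\min\{\lambda,\sqrt{8\lambda}\}$.
\end{proof}

\section{Open problems}\label{S7}
It would be good to know $\Phi(t)$ explicitly for $t>1$, and whether $t=1$ is its
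only singularity. For letters that are not equally likely, we have not
determined the asymptotics of $\ln\P(M(n)<k)$ when $k$ is close to or above
$\ell(n)$.

Theorem \ref{T1} shows that the construction with marks is optimal on the
logarithmic scale. It does not show that two strings conditioned to share no
window actually behave in that way. Such a statement would require a stability
version of Theorem \ref{T3}.

Markov dependence was proposed in \cite{KLY} as a next step for longest runs.
In Lemma \ref{convex}, independence is used only through \eqref{rankone}, which
holds approximately for a mixing chain. We therefore expect the constant $2$ in
Theorem \ref{T1} to persist for finite irreducible aperiodic chains, with $H$
the entropy rate.

\begin{thebibliography}{99}\small
\bibitem{Aga} S.~Agarwal, C.~Antley, J.~Aulenbacher, G.~Brooks, I.~Gonzalez,
L.~Hawranick, W.~Linz, L.~Lu and A.~Williams. Generalized Nordhaus--Gaddum
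inequalities for eigenvalues. arXiv:2607.15941, 2026.
\bibitem{AS} N.~Alon and J.~H.~Spencer. {\em The Probabilistic Method}, 4th ed.
Wiley, 2016.
\bibitem{AGW86} R.~Arratia, L.~Gordon and M.~S.~Waterman. An extreme value
theory for sequence matching. {\em Ann. Statist.} 14 (1986), 971--993.
\bibitem{AGW90} R.~Arratia, L.~Gordon and M.~S.~Waterman. The Erd\H os--R\'enyi
law in distribution, for coin tossing and sequence matching. {\em Ann.
Statist.} 18 (1990), 539--570.
\bibitem{AW} R.~Arratia and M.~S.~Waterman. An Erd\H os--R\'enyi law with
shifts. {\em Adv. Math.} 55 (1985), 13--23.
\bibitem{BLR} V.~Barros, L.~Liao and J.~Rousseau. On the shortest distance
between orbits and the longest common substring problem. {\em Adv. Math.} 344
(2019), 311--339.
\bibitem{ER} P.~Erd\H os and A.~R\'enyi. On a new law of large numbers.
{\em J. Analyse Math.} 23 (1970), 103--111.
\bibitem{FWL} J.~C.~Fu, L.~Wang and W.~Y.~W.~Lou. On exact and large deviation
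approximation for the distribution of the longest run in a sequence of
two-state Markov dependent trials. {\em J. Appl. Probab.} 40 (2003), 346--360.
\bibitem{Gil} E.~N.~Gilbert. Synchronization of binary messages. {\em IRE
Trans. Inform. Theory} 6 (1960), 470--477.
\bibitem{Jan} S.~Janson. New versions of Suen's correlation inequality.
{\em Random Structures Algorithms} 13 (1998), 467--483.
\bibitem{JPPS1} M.~Jenssen, W.~Perkins, A.~Potukuchi and M.~Simkin. Lower tails
for triangles inside the critical window. arXiv:2411.18563, 2024.
\bibitem{JPPS2} M.~Jenssen, W.~Perkins, A.~Potukuchi and M.~Simkin. The replica
symmetric solution for hypergraph independent sets in the critical regime.
arXiv:2610.10433, 2026.
\bibitem{KLY} T.~Konstantopoulos, Z.~Liu and X.~Yang. Laplace transform
asymptotics and large deviation principles for longest success runs in
Bernoulli trials. {\em J. Appl. Probab.} 53 (2016), 747--764.
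\bibitem{KS} G.~Kozma and W.~Samotij. Lower tails via relative entropy.
{\em Ann. Probab.} 51 (2023), 665--698.
\bibitem{KP} M.~Kwan and H.~T.~Pham. Nonlinear lower-tail large deviations at
criticality. arXiv:2610.10233, 2026.
\bibitem{Nik} V.~Nikiforov. Eigenvalue problems of Nordhaus--Gaddum type.
{\em Discrete Math.} 307 (2007), 774--780.
\bibitem{Sha} S.~Shaabanian. Almost sure asymptotics of the longest common
substring. arXiv:2612.01436, 2026.
\bibitem{Ter} T.~Terpai. Proof of a conjecture of V.~Nikiforov.
{\em Combinatorica} 31 (2011), 739--754.
\bibitem{Wal} P.~Walters. {\em An Introduction to Ergodic Theory}. Springer,
1982.
\bibitem{Zak} D.~Zakharov. An isoperimetric inequality for word overlap.
arXiv:2602.20143, 2026.
\end{thebibliography}

\end{document}
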